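# A Short Proof of Log-Efficiency and Vanishing Error for Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanden-Eijnden and Weare studied importance sampling of uniformly elliptic small noise diffusions with the feedback control of a deterministic control problem. They proved two theorems. First, the estimator is uniformly log-efficient if the value function is Lipschitz and the control jumps only across a hyperplane. Second, uniform log-efficiency implies vanishing relative error in regions of strong regularity on which the value function is smooth. We give short proofs of both and remove the hypothesis on the jumps. The main observation is that the normalized second moment satisfies a viscous conservation law, up to bounded terms. One differential inequality then bounds it by $C\epsilon^{-d}$, where $\sqrt\epsilon$ is the noise amplitude and $d$ is the dimension. No large deviations theory is used.

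## 1 Introduction

Expectations dominated by unlikely paths of a diffusion are expensive to compute by direct simulation. Importance sampling adds a drift that makes those paths typical and compensates with a likelihood ratio. A natural drift comes from the gradient of the value function $G$ of a deterministic control problem. That gradient is usually discontinuous, and its discontinuities are the main obstacle to analyzing the method.

Dupuis and Wang [1] related the performance of such schemes to smooth subsolutions of a Hamilton–Jacobi equation; see [2] for diffusions. Vanden-Eijnden and Weare [3] treated the non-smooth function $G$ itself. Their proof of log-efficiency starts from the variational representation of [4] and adapts the large deviations theory for discontinuous drifts in [5]. This produces a control problem with a special running cost on the hyperplane of discontinuity, which they solve by a non-smooth verification argument. They then deduce vanishing error, following the outline of [6].

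Spiliopoulos [7] later characterized the second moment by a linear equation and expanded it in $\epsilon$, for smooth controls. Bezemek and Heldman [8] point out the restriction on the discontinuities in [3] and describe the relation between regularity and relative error as an open problem.

Here the large deviations and verification arguments are replaced by one estimate for smooth functions. Its constant does not involve their second derivatives, so Fatou's lemma carries it over to any Lipschitz $G$. The set of discontinuities never enters the proof.

To describe the problem, let $0<\epsilon\le1$ and let $X=X^\epsilon_{t,x}$ solve

$$dX(s)=b(X(s))\,ds+\sqrt\epsilon\,\sigma(X(s))\,dW(s),\qquad X(t)=x,\quad t\le s\le T,$$

where $W$ is a $d$-dimensional Brownian motion under $P$. For a Borel function $g:\mathbb R^d\to\mathbb R$, the quantity to be estimated is

$$\Phi^\epsilon(t,x)=\mathbf E\big[e^{-g(X(T))/\epsilon}\big].$$

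Given a Borel control $v:[0,T]\times\mathbb R^d\to\mathbb R^d$, put

$$Z(s)=\exp\Big(-\frac1{\sqrt\epsilon}\int_t^s\langle v,dW\rangle+\frac1{2\epsilon}\int_t^s|v|^2\,dr\Big),$$

with $v$ evaluated at $(r,X(r))$. Call $v$ *admissible* if $Z$ is well defined and $1/Z$ is a martingale, for every $\epsilon$ and $(t,x)$. Bounded controls are admissible. For admissible $v$, set $dQ=Z(T)^{-1}dP$. By Girsanov's theorem, $\hat W=W-\epsilon^{-1/2}\int_t^\cdot v\,dr$ is a Brownian motion under $Q$, and

$$dX=(b+\sigma v)\,ds+\sqrt\epsilon\,\sigma\,d\hat W,\qquad \epsilon\,d\log Z=-\sqrt\epsilon\,\langle v,d\hat W\rangle-\tfrac12|v|^2\,ds.\tag{1}$$

The associated estimator averages $M$ independent copies of $e^{-g(X(T))/\epsilon}Z(T)$, sampled under $Q$. Its mean is $\Phi^\epsilon(t,x)$. Its *relative error* $\rho$ is its standard deviation divided by its mean. We measure the second moment by

$$V^\epsilon(t,x)=-\epsilon\log\mathbf E_Q\big[e^{-2g(X(T))/\epsilon}Z(T)^2\big].$$

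Section 2 explains the idea and states the theorems. Section 3 contains an example, which the proofs do not use. Section 4 proves log-efficiency, and Section 5 proves vanishing error. The following assumptions, which are those of [3], hold throughout.

**Assumption 1.** *The coefficients $b$ and $\sigma$ are smooth, and they are bounded together with their first derivatives.*

**Assumption 2.** *The matrix $a=\sigma\sigma^T$ satisfies $a\ge\eta I$ for some $\eta\in(0,1]$.*

## 2 Discussion and statements of main results

### 2.1 Motivation and description of the method

Write $D$ for the spatial gradient and $\partial_t$ for the time derivative. The value function, which we take to be finite, is

$$G(t,x)=\inf_{u\in L^2([t,T])}\Big\{\frac12\int_t^T|u|^2\,ds+g(\varphi(T))\Big\},\qquad \dot\varphi=b(\varphi)+\sigma(\varphi)u,\quad\varphi(t)=x.\tag{2}$$

Let $v^0$ be a Borel control equal to $-\sigma^TDG$ wherever $G$ is differentiable. The estimator of [3], denoted $\delta^0_{t,x}(\epsilon)$, is the one associated with $v^0$.

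More generally, to a function $f$ we associate the control $v=-\sigma^TDf$, assumed admissible, and define

$$Y_f(s)=e^{(f(t,x)-f(s,X(s)))/\epsilon}Z(s),$$

$$\Psi_f(t,x)=\mathbf E_Q\big[Y_f(T)^2\big]=\mathbf E\big[e^{2(f(t,x)-f(T,X(T)))/\epsilon}Z(T)\big].\tag{3}$$

Since $G(T,\cdot)=g$, the variable $Y_G(T)$ is one sample of the estimator multiplied by $e^{G(t,x)/\epsilon}$. In particular,

$$\Psi_G=e^{(2G-V^\epsilon)/\epsilon}.\tag{4}$$

Finally, put

$$\mathcal Hf=\partial_tf+\langle b,Df\rangle-\tfrac12|\sigma^TDf|^2,\qquad k_f=\frac1\epsilon\mathcal Hf+\frac12\operatorname{tr}(aD^2f).$$

We need two known facts. The first is the Itô computation of [3, Section 5], and the second is the easy half of dynamic programming.

**Lemma 1.** *Let $\tau$ be a stopping time with values in $[t,T]$. Suppose that $f$ is $C^2$ on a relatively open set containing $(s,X(s))$ for $t\le s\le\tau$. Then*

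$$Y_f(\tau)=\exp\Big(-\int_t^\tau k_f(s,X(s))\,ds\Big).$$

*Proof.* By Itô's formula, (1), and $\sigma^TDf=-v$,

$$df(s,X(s))=\big(\epsilon k_f-\tfrac12|v|^2\big)\,ds-\sqrt\epsilon\,\langle v,d\hat W\rangle=\epsilon k_f\,ds+\epsilon\,d\log Z.$$

Integrate from $t$ to $\tau$. □

**Lemma 2.** *If $G$ is differentiable at $(t,x)$ and $t<T$, then $\mathcal HG(t,x)\ge0$.*

*Proof.* Using a constant control $u$ on $[t,t+h]$ in (2) gives $G(t,x)\le\frac h2|u|^2+G(t+h,\varphi(t+h))$. Letting $h\downarrow0$ yields

$$0\le\tfrac12|u|^2+\partial_tG+\langle b+\sigma u,DG\rangle.$$

Take $u=-\sigma(x)^TDG(t,x)$. □

To see the idea of the proof, suppose for a moment that $b=0$, $\sigma=I$, and $G$ is a smooth solution of $\mathcal HG=0$. Under $Q$ the drift is $-DG$, and Lemma 1 gives $Y_G(T)^2=\exp(-\int_t^T\Delta G\,ds)$. The integrand in the exponent is thus exactly the divergence of the drift. The Feynman–Kac equation for $\Psi=\Psi_G$ is therefore

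$$\partial_t\Psi+\frac\epsilon2\Delta\Psi-\operatorname{div}(\Psi\,DG)=0.$$

This is a conservation law with bounded velocity. It moves mass without creating any, and diffusion should keep that mass from concentrating on scales below $\epsilon$. One therefore expects $\Psi\le C\epsilon^{-d}$, however large $D^2G$ is. Lemma 3 below proves this.

The observation parallels the classical fact that a squared WKB amplitude satisfies a continuity equation. The closest estimate we know is that of Chaintron and Daudin [9], in work on vanishing viscosity. They use entropy to bound the mean of an integrated Laplacian along a gradient diffusion, whereas we need an exponential moment. To get a pointwise bound we use Gross's method of differentiating an $L^p$ norm with a varying exponent [10]. That method was developed for sup-norm bounds by Davies and Simon [11] and for conservation laws by Carlen and Loss [12].

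### 2.2 Main results

**Definition 1.** *The estimator is* uniformly log-efficient *if $V^\epsilon\to2G$ uniformly on compact subsets of $[0,T]\times\mathbb R^d$ as $\epsilon\to0$.*

**Theorem 1.** *Suppose that $G$ is Lipschitz on $[0,T]\times\mathbb R^d$. Then $v^0$ is admissible and $\delta^0(\epsilon)$ is uniformly log-efficient. More precisely, on all of $[0,T]\times\mathbb R^d$,*

$$2G-d\,\epsilon\log\frac1\epsilon-C\epsilon\;\le\;V^\epsilon\;\le\;-2\epsilon\log\Phi^\epsilon\;\le\;2G+C\sqrt\epsilon,\tag{5}$$

*where $C$ depends only on $d,T,b,\sigma$ and the Lipschitz constant of $G$.*

This contains Theorem 1 of [3]. There $G$ is also assumed Lipschitz (Section 4.1). In addition, $v^0$ must agree with a bounded continuous function on each side of $\{x_1=0\}$ (Assumption 3), a condition we do not need.

**Theorem 2.** *Suppose that $v^0$ is admissible, so that $\delta^0(\epsilon)$ is defined, and that $\delta^0(\epsilon)$ is uniformly log-efficient. Let $N$ be a region of strong regularity (Definition 2 in Section 5) on which $G$ is smooth. Then for each $(t,x)\in N$ there is a constant $C$ such that*

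$$\rho\big(\delta^0_{t,x}(\epsilon)\big)\le C\sqrt{\epsilon/M}$$

*for all small $\epsilon$. In particular, the relative error tends to zero.*

This is Theorem 2 of [3], with a rate. When $G$ is Lipschitz, Theorem 1 supplies the hypotheses of its first sentence.

Besides basic stochastic calculus and real analysis, the proof of Theorem 1 uses three textbook results. The first two are used only qualitatively, at fixed $\epsilon$.

**(A)** [13, Chapter IV, Theorem 5.1] If $B$ and $k$ are bounded and Lipschitz on $[0,T]\times\mathbb R^d$, then

$$\partial_t\Psi+\frac\epsilon2\operatorname{tr}(aD^2\Psi)+\langle B,D\Psi\rangle=k\Psi,\qquad\Psi(T,\cdot)=1,$$

has a solution with $\Psi,\partial_t\Psi,D\Psi,D^2\Psi$ bounded and continuous. By Itô's formula, this solution is given by the Feynman–Kac formula.

**(B)** [14, Chapter 6, Section 5] For $s>t$, the law of $X(s)$ under $P$ has a density.

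**(C)** The logarithmic Sobolev inequality ([10]; see [15, Theorem 8.14]). If $\mu$ is a positive $C^1$ probability density on $\mathbb R^d$ with $\mu\log\mu$ integrable, then for every $\lambda>0$,

$$\int\mu\log\mu\le\lambda\int\frac{|D\mu|^2}{\mu}+\frac d2\log\frac1\lambda.$$

Both proofs also use the exponential martingale inequality. Since $\sigma$ is bounded, it gives a constant $c>0$ such that, for every admissible control and every $r>0$,

$$Q(S\ge r)\le2d\,e^{-cr^2},\qquad\text{where}\quad S=\sup_{t\le s\le T}\Big|\int_t^s\sigma(X)\,d\hat W\Big|.\tag{6}$$

## 3 An illustrative example

Take $d=1$, $b=0$, $\sigma=1$ and $g(x)=-|x|$. Then $G(t,x)=-|x|-(T-t)/2$ and $v^0=\operatorname{sgn}x$. Start at $(0,0)$ and let $\beta=\int\operatorname{sgn}(X)\,d\hat W$, which is a Brownian motion under $Q$. Tanaka's formula and Skorokhod's lemma give

$$|X(T)|=T+\sqrt\epsilon\,\beta(T)+\Lambda,\qquad\Lambda=\max_{s\le T}\big(-s-\sqrt\epsilon\,\beta(s)\big).$$

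By (1), $Y_G(T)=e^{\Lambda/\epsilon}$. The law of the maximum of a Brownian motion with drift gives $Q(\Lambda>r)\ge\frac12e^{-2r/\epsilon}$ for $0\le r\le T$. Hence, for $q>0$,

$$\mathbf E_Q\big[Y_G(T)^q\big]\ge\frac q{2\epsilon}\int_0^Te^{(q-2)r/\epsilon}\,dr.$$

Every moment above the second is exponentially large, so the conservation law of Section 2.1 reflects something special to $q=2$. For $q=2$ we obtain $\Psi_G(0,0)\ge T/\epsilon$. In dimension $d$, the choice $g(x)=-\sum_i|x_i|$ gives $\Psi_G(0,0)\ge(T/\epsilon)^d$ by independence. The coefficient $d$ in (5) is therefore optimal for Lipschitz $G$.

## 4 Log-efficiency

We prove Theorem 1 in three steps:

1. We bound $\Psi_f$ when $f$ is a smooth approximate subsolution.
2. We pass from $f$ to $G$, which gives the first inequality in (5).
3. We obtain the other two inequalities from Jensen's inequality.

In this section $L$ is a Lipschitz constant, and $C$ denotes constants depending only on $d,T,b,\sigma,L$.

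### 4.1 Step 1: a bound without second derivatives

**Lemma 3.** *Let $f$ be smooth on $[0,T]\times\mathbb R^d$, with bounded derivatives of orders one to three. If $|Df|\le L$ and $\mathcal Hf\ge-\epsilon$, then $\Psi_f\le C\epsilon^{-d}$.*

*Proof.* Under $Q$ the drift of $X$ is $B=b-aDf$. Since $\operatorname{div}B$ differs from $-\operatorname{tr}(aD^2f)$ by at most $C$, we have

$$|B|\le C,\qquad-2k_f\le\operatorname{div}B+C.\tag{7}$$

By Lemma 1, $\Psi_f(t,x)=\mathbf E_Q\exp(-2\int_t^Tk_f\,ds)$. Thus $\Psi_f$ is bounded away from zero and is the solution in (A) with $k=2k_f$. Its logarithm $\ell$ satisfies $\ell(T,\cdot)=0$ and

$$-\partial_t\ell=\frac\epsilon2\operatorname{tr}(aD^2\ell)+\Big\langle B+\frac\epsilon2aD\ell,\,D\ell\Big\rangle-2k_f.\tag{8}$$

Fix $(t,x)$ with $t<T$, and set

$$\omega(y)=\sqrt{1+|y-x|^2},\qquad w=\ell-\omega,\qquad J=B+\frac\epsilon2aDw.$$

The derivatives $D\omega$, $D^2\omega$ and $Da$ are bounded by $C$, so (7) and (8) give

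$$-\partial_tw\le\operatorname{div}J+\langle J,Dw\rangle+C(1+\epsilon|Dw|).\tag{9}$$

For a smooth decreasing exponent $p=p(s)\ge1+\epsilon$ on $(t,T]$, chosen below, define

$$F(s)=\frac1p\log\int e^{p\,w(s,y)}\,dy,\qquad\mu=e^{p(w-F)}.$$

Then $\mu(s,\cdot)$ is a probability density and $D\mu=p\mu\,Dw$. For fixed $f$ and $\epsilon$, the functions $\ell,\partial_tw,Dw,D^2w,DB$ are bounded, and $\mu$ decays exponentially in $y$. This justifies differentiating under the integral and integrating by parts. Differentiation gives

$$-F'=\frac{|p'|}{p^2}\int\mu\log\mu-\int\mu\,\partial_tw.\tag{10}$$

To bound the last term, integrate (9) against $\mu$. Since $\int\mu\operatorname{div}J=-p\int\mu\langle J,Dw\rangle$, the second derivatives of $f$ disappear:

$$\begin{aligned}
-\int\mu\,\partial_tw&\le\int\mu\,\Big(-(p-1)\langle J,Dw\rangle+C(1+\epsilon|Dw|)\Big)\\
&\le(p-1)\int\mu\,\Big(-\frac{\eta\epsilon}2|Dw|^2+C|Dw|+\frac C\epsilon\Big)\\
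&\le(p-1)\Big(-\frac{\eta\epsilon}4\int\mu|Dw|^2+\frac C\epsilon\Big).
\end{aligned}\tag{11}$$

The second line uses $a\ge\eta I$, $|B|\le C$ and $p-1\ge\epsilon$. The third is Young's inequality.

To bound the first term in (10), apply (C) with $\lambda=\eta\epsilon^2/(4p^2)$:

$$\int\mu\log\mu\le\frac{\eta\epsilon^2}4\int\mu|Dw|^2+\frac d2\log\frac{4p^2}{\eta\epsilon^2}.\tag{12}$$

The gradient term in (11) absorbs the one coming from (12) provided that $\epsilon|p'|\le(p-1)p^2$. We therefore take

$$p=1+\epsilon+h,\qquad h(s)=\big(e^{2(s-t)/\epsilon}-1\big)^{-1/2}.$$

Then $-\epsilon h'=h(1+h^2)\le(p-1)p^2$, as required. Moreover, $p(s)\to\infty$ as $s\downarrow t$, and

$$\int_t^T\frac{p-1}\epsilon\,ds\le T+\int_0^\infty\frac{dh}{1+h^2}=T+\frac\pi2.$$

With this choice, (10)–(12) give

$$-F'\le\frac d2\,\frac{|p'|}{p^2}\log\frac{4p^2}{\eta\epsilon^2}+C\,\frac{p-1}\epsilon.$$

Also $F(T)\le C$, because $w(T,\cdot)=-\omega$ and $p\ge1$. Integrating from $s$ to $T$, we find

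$$F(s)\le C+\frac d2\int_1^\infty\log\frac{4p^2}{\eta\epsilon^2}\,\frac{dp}{p^2}\le C+d\log\frac1\epsilon.$$

Finally, let $s\downarrow t$. Since $p(s)\to\infty$ and $w$ is continuous, restricting the integral defining $F$ to small balls about $x$ shows that

$$\liminf_{s\downarrow t}F(s)\ge w(t,x)=\log\Psi_f(t,x)-1.$$

The last two displays prove the lemma. □

### 4.2 Step 2: passage to the value function

Let $G$ be Lipschitz with constant $L$. By Rademacher's theorem and Lemma 2, we have $|v^0|\le C$ and $\mathcal HG\ge0$ almost everywhere. By (B), the values of a control on a null set do not affect $Z$. Hence $v^0$ is admissible.

We use the standard mollification of subsolutions of convex Hamilton–Jacobi equations. Let $\zeta$ be a smooth probability density with compact support in $(0,T)\times\{|y|<1\}$, and put

$$f_n(t,x)=\iint G\Big(\big(1-\tfrac1n\big)t+\tfrac sn,\;x+\tfrac yn\Big)\zeta(s,y)\,ds\,dy.$$

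This is a convolution followed by a linear change of time, so $f_n$ is smooth and its derivatives of each positive order are bounded. Moreover, $|Df_n|\le L$, $f_n\to G$ uniformly, and $Df_n\to DG$ at every Lebesgue point of $DG$.

The points being averaged lie within $C/n$ of $(t,x)$. Freezing $b$ and $\sigma$ at $x$, and multiplying $\partial_tG$ by $1-\frac1n$, therefore changes $\mathcal HG$ at those points by at most $C/n$. The frozen expression is concave in $(\partial_tG,DG)$, so Jensen's inequality gives $\mathcal Hf_n\ge-C/n$.

Now fix $\epsilon$ and $(t,x)$. Lemma 3 applies to $f_n$ for all large $n$. Let $v_n=-\sigma^TDf_n$, with likelihood ratio $Z_n$. By (B) and bounded convergence,

$$\mathbf E\int_t^T|v_n-v^0|^2(s,X(s))\,ds\to0.$$

By the Itô isometry, $Z_n(T)\to Z(T)$ in $P$-probability, and hence almost surely along a subsequence. Apply Fatou's lemma along this subsequence to the last expression in (3):

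$$\Psi_G(t,x)\le\liminf\Psi_{f_n}(t,x)\le C\epsilon^{-d}.$$

By (4), this is the first inequality in (5).

### 4.3 Step 3: the remaining inequalities

The middle inequality in (5) says that a second moment is at least the square of the mean.

For the last one we use the classical change of measure argument. Choose $u$ in (2), with trajectory $\varphi$, whose cost is at most $G(t,x)+\epsilon$. Then

$$\tfrac12\|u\|_{L^2}^2\le1+G(t,x)-G(T,\varphi(T))\le C(1+\|u\|_{L^2}),$$

so $\|u\|_{L^2}\le C$. Let $Q$ and $Z$ now correspond to the deterministic, hence admissible, control $v(s,y)=u(s)$. The drift in (1) has spatial Lipschitz constant $C(1+|u(s)|)$, so Gronwall's inequality gives $|X(T)-\varphi(T)|\le C\sqrt\epsilon\,S$. Since $g=G(T,\cdot)$ is Lipschitz, Jensen's inequality, (1) and (6) yield

$$\begin{aligned}
-\epsilon\log\Phi^\epsilon(t,x)&\le\mathbf E_Q\big[g(X(T))-\epsilon\log Z(T)\big]\\
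&\le g(\varphi(T))+\tfrac12\|u\|_{L^2}^2+C\sqrt\epsilon\;\le\;G(t,x)+C\sqrt\epsilon.
\end{aligned}$$

This proves Theorem 1. □

## 5 Vanishing relative error

We take the following definition from [3]; see also [6].

**Definition 2.** *A relatively open set $N\subset[0,T]\times\mathbb R^d$ is a* region of strong regularity *if $G\in C^1(N)$ and, from each point of $N$, problem (2) has exactly one optimal trajectory, whose graph lies in $N$.*

The proof of Theorem 2 keeps the stopping argument of [3]. There the first and second moments are expanded separately, and the exit probability is estimated by large deviations. We show instead that the single variable $Y_G(T)$ converges in mean square to a positive constant. One use of Gronwall's inequality controls both its fluctuations and the exit probability.

*Proof of Theorem 2.* We may assume $t<T$. Constants may now depend on $G$, $N$ and $(t,x)$, but not on $\epsilon$ or $M$.

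Let $\varphi$ be the optimal trajectory from any $(s,y)\in N$ with $s<T$, and let $u$ be its control. Its graph lies in $N$, so the chain rule gives

$$0=\frac12\int_s^T|u|^2\,dr+G(T,\varphi(T))-G(s,y)=\int_s^T\Big(\mathcal HG+\frac12|u-v^0|^2\Big)\,dr,$$

with $\mathcal HG$ and $v^0$ evaluated at $(r,\varphi(r))$. By Lemma 2 both terms in the last integrand are nonnegative, so both vanish almost everywhere. Since $\mathcal HG$ is continuous on $N$, it follows that $\mathcal HG=0$ there. It also follows that optimal trajectories in $N$ solve $\dot\varphi=B(\cdot,\varphi)$, where $B=b+\sigma v^0$. In particular, $k_G=\frac12\operatorname{tr}(aD^2G)$ on $N$, which does not depend on $\epsilon$.

Now let $\varphi$ start from $(t,x)$. Choose $\theta>0$ so that the compact tube

$$K=\{(s,y):t\le s\le T,\ |y-\varphi(s)|\le\theta\}$$

lies in $N$. On $K$, the functions $B$ and $k_G$ are bounded and uniformly Lipschitz in $y$. Write $Y=Y_G$, and put

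$$\tau=T\wedge\inf\{s\ge t:|X(s)-\varphi(s)|\ge\theta\},\qquad\kappa=\exp\Big(-\int_t^Tk_G(s,\varphi(s))\,ds\Big)>0.$$

By (1) and Gronwall's inequality,

$$\sup_{t\le s\le\tau}|X(s)-\varphi(s)|\le C\sqrt\epsilon\,S.\tag{13}$$

Lemma 1 gives $Y(\tau)\le C$. Together with (13), it also gives $|Y(T)-\kappa|\le C\sqrt\epsilon\,S$ on $\{\tau=T\}$. Hence, by (6),

$$\mathbf E_Q\big[(Y(T)-\kappa)^2;\ \tau=T\big]\le C\epsilon.\tag{14}$$

On $\{\tau<T\}$, (13) forces $S\ge\theta/(C\sqrt\epsilon)$. By (6), $Q(\tau<T)\le2d\,e^{-c'/\epsilon}$ for some $c'>0$. The strong Markov property under $P$, applied to the last expression in (3), gives

$$\begin{aligned}
\mathbf E_Q\big[Y(T)^2;\ \tau<T\big]&=\mathbf E_Q\big[Y(\tau)^2\,\Psi_G(\tau,X(\tau));\ \tau<T\big]\\
&\le Ce^{-c'/\epsilon}\sup_K\Psi_G.
\end{aligned}$$

By (4) and uniform log-efficiency, $\sup_K\Psi_G\le e^{c'/(2\epsilon)}$ for small $\epsilon$. Since $(Y(T)-\kappa)^2\le Y(T)^2+\kappa^2$, we obtain

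$$\mathbf E_Q\big[(Y(T)-\kappa)^2;\ \tau<T\big]\le Ce^{-c'/(2\epsilon)}.\tag{15}$$

Adding (14) and (15) gives $\mathbf E_Q[(Y(T)-\kappa)^2]\le C\epsilon$. Therefore $\operatorname{var}_QY(T)\le C\epsilon$, and $\mathbf E_QY(T)\ge\kappa/2$ for small $\epsilon$. Multiplying the samples by a positive constant does not change the relative error, so

$$\rho\big(\delta^0_{t,x}(\epsilon)\big)=\frac{\sqrt{\operatorname{var}_QY(T)}}{\sqrt M\;\mathbf E_QY(T)}\le C\sqrt{\frac\epsilon M}.\qquad\square$$

## References

[1] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32**(3) 723–757.

[2] Dupuis, P., Spiliopoulos, K. and Wang, H. (2012). Importance sampling for multiscale diffusions. *Multiscale Model. Simul.* **10**(1) 1–27.

[3] Vanden-Eijnden, E. and Weare, J. (2009). Rare event simulation with vanishing error for small noise diffusions. Preprint of August 7, 2009, whose numbering is used here. Published version: Rare event simulation of small noise diffusions. *Comm. Pure Appl. Math.* **65**(12) (2012) 1770–1803.

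[4] Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **26**(4) 1641–1659.

[5] Boué, M., Dupuis, P. and Ellis, R. (2000). Large deviations for small noise diffusions with discontinuous statistics. *Probab. Theory Related Fields* **116**(1) 125–149.

[6] Fleming, W. and James, M. (1992). Asymptotic series and exit time probabilities. *Ann. Probab.* **20**(3) 1369–1384.

[7] Spiliopoulos, K. (2015). Non-asymptotic performance analysis of importance sampling schemes for small noise diffusions. *J. Appl. Probab.* **52**(3) 797–810. arXiv:1310.6928.

[8] Bezemek, Z. and Heldman, M. (2022). Importance sampling for the empirical measure of weakly interacting diffusions. arXiv:2210.08591.

[9] Chaintron, L.-P. and Daudin, S. (2025). Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations. arXiv:2502.09103.

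[10] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**(4) 1061–1083.

[11] Davies, E. B. and Simon, B. (1984). Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.* **59**(2) 335–395.

[12] Carlen, E. and Loss, M. (1995). Optimal smoothing and decay estimates for viscously damped conservation laws, with applications to the 2-D Navier–Stokes equation. *Duke Math. J.* **81**(1) 135–157.

[13] Ladyženskaja, O., Solonnikov, V. and Ural'ceva, N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, Providence.

[14] Friedman, A. (1975). *Stochastic Differential Equations and Applications*, Vol. 1. Academic Press, New York.

[15] Lieb, E. and Loss, M. (2001). *Analysis*, 2nd ed. American Mathematical Society, Providence.
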